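# A SHARP CONVERGENCE CRITERION FOR THE COMPOSITE IMPLICIT VISCOSITY EXTRAGRADIENT ALGORITHM WITH AN ASYMPTOTICALLY NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ceng's composite implicit viscosity extragradient algorithm in real Hilbert spaces. The algorithm involves viscosity coefficients $\alpha_n$ and a mapping $T$ whose powers $T^n$ are $(1+\theta_n)$-Lipschitzian. Assuming that a common solution exists and that the control sequences satisfy mild bounds, we prove strong convergence whenever $\sup_{m\le n}\sum_{j=m}^n(\theta_j-\eta\alpha_j)<\infty$ for every $\eta>0$. No asymptotic regularity of $T$ or of the iterates is assumed, and $\theta_n$ need be neither $o(\alpha_n)$ nor summable. If $\{\theta_n\}$ is positive and nonincreasing with $\sup_n\theta_n/\theta_{2n}<\infty$, the condition is also necessary for convergence on all problems, and even for boundedness on all problems. For a fixed contraction constant we obtain a numerical threshold. It is exact, apart from the case of equality, when in addition $\theta_{2n}/\theta_n\to1$ and the mixing parameter of the implicit step tends to zero.

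*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Asymptotically nonexpansive mapping, system of variational inequalities, implicit viscosity method, necessary and sufficient condition.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. Following Goebel and Kirk [8], a mapping $T:C\to C$ is *asymptotically nonexpansive with* $\{\theta_n\}$ if $0\le\theta_n\to0$ and

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall x,y\in C,\ n\ge1.$$

A *$\delta$-contraction* is a $\delta$-Lipschitzian mapping with $\delta\in[0,1)$. An operator $A:C\to H$ is *$\zeta$-inverse-strongly monotone*, where $\zeta>0$, if $\langle Ax-Ay,x-y\rangle\ge\zeta\|Ax-Ay\|^2$ for all $x,y\in C$.

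For $A_1,A_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\mu_1A_1y^*+x^*-y^*,x-x^*\rangle\ge0&\forall x\in C,\\ \langle\mu_2A_2x^*+y^*-x^*,y-y^*\rangle\ge0&\forall y\in C.\end{cases}\tag{1.1}$$

**Lemma 1.1** ([3]). *A pair $(x^*,y^*)$ solves (1.1) exactly when $x^*$ is a fixed point of $G:=P_C(I-\mu_1A_1)P_C(I-\mu_2A_2)$ and $y^*=P_C(I-\mu_2A_2)x^*$.*

Implicit viscosity rules for (1.1) with an asymptotically nonexpansive constraint were given by Cai, Shehu and Iyiola [1] and by Ceng and Wen [4]. In a related direction, Yan and Cai [15] adapted the viscosity implicit midpoint rule of Xu, Alghamdi and Shahzad [14] to the form

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\Big(\frac{x_n+x_{n+1}}2\Big),\tag{1.2}$$

where $f$ is a contraction. Both [4] and [15] require $\theta_n=o(\alpha_n)$ and a regularity condition on $T^{n+1}-T^n$ along the iteration.

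Ceng [2] combined these methods with the $W$-mappings $W_n$ of a countable nonexpansive family $\{S_n\}$:

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\big(t_nx_n+(1-t_n)W_nGx_{n+1}\big).\tag{1.3}$$

His parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $t_n\in(0,1]$ satisfy

- (a) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (b) $\liminf_n\gamma_n>0$ and $0<\liminf_nt_n\le\limsup_nt_n<1$;
- (c) $\theta_n/\alpha_n\to0$.

His main result [2, Theorem 3.2] assumes further that $T^{n+1}x_n-T^nx_n\to0$. It states that $\{x_n\}$ then converges strongly to the common solution selected by $f$ if and only if $x_{n+1}-x_n\to0$. Theorems 3.3 and 3.4 of [2] deduce the latter property from uniform asymptotic regularity of $T$ and slow variation of the parameters. More recently, Sulaver [12] removed variation conditions, and the uniform bound on the weights of $W_n$, from a related method. That method contains no asymptotically nonexpansive mapping.

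In this paper we show that both regularity hypotheses in [2, Theorem 3.2] are unnecessary, and that (c) can be replaced by

$$\sup_{m\le n}\sum_{j=m}^n(\theta_j-\eta\alpha_j)<\infty\quad\forall\eta>0.\tag{1.4}$$

For a given contraction an even weaker condition suffices (Theorem 3.2).

Our main point is the converse. Call a null sequence $\{\theta_n\}$ *doubling* if it is positive and nonincreasing and $\sup_n\theta_n/\theta_{2n}<\infty$. For every doubling sequence and every admissible choice of parameters, (1.4) is necessary and sufficient for (1.3) to converge on all problems (Theorem 3.4). If (1.4) fails, there is an infinite-dimensional problem, with $T$ linear and $\|T^{n+1}-T^n\|\to0$, on which every orbit is unbounded. We know of no earlier necessary and sufficient relation between $\theta_n$ and $\alpha_n$ for such a method.

Several ingredients are borrowed. Comparing two consecutive powers of $T$ goes back to Schu [10]. Testing the viscosity term only at indices of small residual is the idea of Maingé's method [9]. The index $\kappa$ defined below is modelled on the Bohl exponent of stability theory [6]. Genel and Lindenstrauss [7] used Lipschitz extension to build a counterexample for a fixed point iteration.

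## 2. Preliminaries

**Lemma 2.1.** *For $x,y\in H$, $z\in C$ and $t\in[0,1]$, the following standard relations hold:*

- (i) $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$;
- (ii) *$z=P_Cx$ if and only if $\langle x-z,z'-z\rangle\le0$ for all $z'\in C$;*
- (iii) $\|P_Cx-P_Cy\|^2\le\|x-y\|^2-\|(I-P_C)x-(I-P_C)y\|^2$.

**Lemma 2.2** ([5, 8]). *Let $T:C\to C$ be asymptotically nonexpansive with a fixed point. Then $\mathrm{Fix}(T)$ is closed and convex. If $\{x_n\}\subset C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** *Let $A_i$ be $\zeta_i$-inverse-strongly monotone and $0<\mu_i<2\zeta_i$ for $i=1,2$. Then $G$ is nonexpansive, and there is $c_G>0$ such that*

$$\|Gx-p\|^2\le\|x-p\|^2-c_G\|x-Gx\|^2\quad\forall x\in C,\ p\in\mathrm{Fix}(G).$$

*Proof.* The inequality $\|Ux-Uy\|^2\le\|x-y\|^2-c\|(I-U)x-(I-U)y\|^2$ holds for $U=P_C$ with $c=1$, and for $U=I-\mu_iA_i$ with $c=(2\zeta_i-\mu_i)/\mu_i$. If it holds for $U$ and $U'$ with constants $c$ and $c'$, it holds for $U'U$ with $\frac12\min\{c,c'\}$, because $I-U'U=(I-U)+(I-U')U$. □

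Let $S_j:C\to C$ be nonexpansive and $\lambda_j\in(0,1)$ for $j\ge0$. The $W$-mappings [11] are defined by

$$U_{n,n+1}=I,\qquad U_{n,j}=\lambda_jS_jU_{n,j+1}+(1-\lambda_j)I\quad(0\le j\le n),\qquad W_n=U_{n,0}.\tag{2.1}$$

They are nonexpansive and fix every common fixed point of the $S_j$. The next lemma follows from [12, Theorem 3.1], whose short proof we recall.

**Lemma 2.4.** *Let $p\in\bigcap_j\mathrm{Fix}(S_j)$.*

- (i) *$\|W_nx-p\|^2\le\|x-p\|^2-(1-\lambda_0)\|x-W_nx\|^2$ for all $x\in C$.*
- (ii) *If $\{z_k\}\subset C$ is bounded, $n_k\to\infty$ and $z_k-W_{n_k}z_k\to0$, then $z_k-S_jz_k\to0$ for every $j$.*

*Proof.* Put $e_j=\|S_jU_{n,j+1}x-x\|$ and $\Delta_j=\|x-p\|^2-\|U_{n,j}x-p\|^2\ge0$. Lemma 2.1(i) gives $\Delta_j\ge\lambda_j\Delta_{j+1}+\lambda_j(1-\lambda_j)e_j^2$. Hence

$$\Delta_0\ge\lambda_0\cdots\lambda_j(1-\lambda_j)e_j^2\quad(0\le j\le n).$$

Since $\|x-W_nx\|=\lambda_0e_0$, this proves (i). For (ii), take $x=z_k$ and $n=n_k$. Then $\Delta_0\to0$, and $\|S_jx-x\|\le e_j+e_{j+1}$ for $j<n$. □

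The last lemma is needed only for necessity. Let $X=L^2(\mathbf R)$, and let $X_+$ be its cone of nonnegative functions. Fix an even $C^2$ function $h\ge0$ that is nonincreasing on $[0,\infty)$, vanishes outside $[-1,1]$, and has norm $1$ in $X$. Define unit vectors

$$w_r(s)=h(s-\log r),\qquad r\ge1.$$

**Lemma 2.5.**

(i) *There is a nonexpansive mapping $R:X\to X_+$ with $R0=0$ and*

$$\langle Ra,w_r\rangle\ge\langle a,w_{r-1}\rangle\quad\forall a\in X,\ r\ge2.$$

(ii) *For $r\ge2$ and $v\ge0$,*

$$\|w_{r+v}-w_r-v(w_r-w_{r-1})\|\le(v^2/2+2v)\,\|h'+h''\|\,r^{-2}.$$

*Proof.* (i) The sets $\{h>y\}$, $y>0$, are intervals centered at $0$. The overlap of two intervals does not increase when their centers move apart. Writing $h=\int_0^\infty\mathbf 1_{\{h>y\}}\,dy$, we see that $\langle w_r,w_{r'}\rangle$ is a nonincreasing function of $|\log r-\log r'|$. In particular, $\langle w_{r+1},w_{r'+1}\rangle\ge\langle w_r,w_{r'}\rangle$.

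Therefore the assignment $yw_r\mapsto yw_{r+1}$, for $y\ge0$ and $r\ge1$, is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [13], a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Let $R$ be such an extension followed by $P_{X_+}$.

Then $R0=0$ and $\|Ra-yw_r\|^2\le\|a-yw_{r-1}\|^2$ for all $y>0$. Expand the squares, cancel $y^2$, divide by $2y$ and let $y\to\infty$.

(ii) We have $\|\partial_r^2w_r\|=\|h'+h''\|r^{-2}$. Apply Taylor's formula with integral remainder at $r$ to $w_{r+v}$ and to $w_{r-1}$, and use $r-1\ge r/2$. □

## 3. Main results

Throughout this section, $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{t_n\}\subset[0,1]$ are fixed, $\sigma_n:=1-\gamma_n(1-t_n)$, and

- (C1) $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\inf_n\sigma_n>0$ and $\limsup_n\sigma_n<1$.

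Since $\sigma_n\ge t_n$, the parameters of [2] satisfy these conditions. The choice $t_n=0$ is also allowed when $\gamma_n$ stays away from $0$ and $1$.

For a given null sequence $\{\theta_n\}_{n\ge0}\subset[0,\infty)$, a *problem* consists of:

- a nonempty closed convex subset $C$ of a real Hilbert space $H$, and a $\delta$-contraction $f:C\to C$;
- a mapping $T:C\to C$ that is asymptotically nonexpansive with $\{\theta_n\}$;
- $A_i,\mu_i$ as in Lemma 2.3, and $S_j,\lambda_j$ as in (2.1).

We require $\Omega:=\bigcap_j\mathrm{Fix}(S_j)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)\ne\emptyset$. By Lemma 2.2, $\Omega$ is closed and convex. The fixed point $x^*$ of the contraction $P_\Omega f$ is thus the unique solution in $\Omega$ of

$$\langle(I-f)x^*,x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{3.1}$$

**Algorithm 3.1.** Starting from a point of $C$, compute

$$\begin{cases}v_n=P_C(x_{n+1}-\mu_2A_2x_{n+1}),\\ u_n=P_C(v_n-\mu_1A_1v_n),\\ y_n=t_nx_n+(1-t_n)W_nu_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^ny_n.\end{cases}\tag{3.2}$$

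Here $u_n=Gx_{n+1}$. By the contraction principle, $x_{n+1}$ is uniquely determined by $x_n$ whenever $(1-\sigma_n)\mathrm{Lip}(T^n)<1$, which is the case for all large $n$. An *orbit* is any sequence in $C$ that satisfies (3.2) from some index on.

For a nonnegative sequence $\{g_n\}$, define

$$\kappa[g_n]:=\inf\Big\{\eta>0:\ \sup_{m\le n}\sum_{j=m}^n\frac{g_j-\eta\alpha_j}{\sigma_j}<\infty\Big\},\qquad\kappa:=\kappa[\gamma_n\theta_n],$$

with $\inf\emptyset=\infty$. The supremum is finite for $\eta>\kappa[g_n]$ and infinite for $0<\eta<\kappa[g_n]$. The functional $\kappa[\cdot]$ is monotone and positively homogeneous, is unaffected by summable changes, and satisfies $\kappa[\alpha_n]=1$. Since $\gamma_n$ and $\sigma_n$ eventually lie between positive constants,

$$\kappa=0\iff\text{(1.4) holds}.\tag{3.3}$$

**Theorem 3.2.** *Assume (C1) and (C2). For every problem with $\kappa<1-\delta$, every orbit of Algorithm 3.1 converges strongly to the solution $x^*$ of (3.1).*

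*Proof.* Write $p=x^*$, $k_n=1+\theta_n$, $z_n=T^ny_n$ and $s_n=\|x_n-p\|^2$. Put

$$\psi_n=\max\{0,\langle f(p)-p,x_{n+1}-p\rangle\},$$

and define $d_n\ge0$ by

$$d_n^2=\|x_{n+1}-x_n\|^2+\|x_{n+1}-z_n\|^2+\|x_{n+1}-u_n\|^2+\|u_n-W_nu_n\|^2.$$

All estimates below are for sufficiently large $n$.

**Step 1. An energy inequality.** Subtract $p$ from the last line of (3.2) and take the inner product with $2(x_{n+1}-p)$. Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $2\langle f(x_n)-f(p),x_{n+1}-p\rangle\le\delta(s_n+s_{n+1})$, we obtain

$$\begin{aligned}2s_{n+1}\le{}&(\delta\alpha_n+\beta_n)(s_n+s_{n+1})+\gamma_n\big(k_n^2\|y_n-p\|^2+s_{n+1}\big)+2\alpha_n\psi_n\\&-\beta_n\|x_{n+1}-x_n\|^2-\gamma_n\|x_{n+1}-z_n\|^2.\end{aligned}$$

Lemmas 2.1(i), 2.3 and 2.4(i) give $\|y_n-p\|^2\le t_ns_n+(1-t_n)(s_{n+1}-E_n)$, where

$$E_n=t_n\|x_n-W_nu_n\|^2+c_G\|x_{n+1}-u_n\|^2+(1-\lambda_0)\|u_n-W_nu_n\|^2.$$

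Set $\tilde\sigma_n=1+(1-\delta)\alpha_n-\gamma_nk_n^2(1-t_n)$, so that $\tilde\sigma_n/\sigma_n\to1$. Substitution yields

$$\tilde\sigma_ns_{n+1}\le\big[\tilde\sigma_n+\gamma_n(k_n^2-1)-2(1-\delta)\alpha_n\big]s_n+2\alpha_n\psi_n-D_n,$$

where

$$D_n=\beta_n\|x_{n+1}-x_n\|^2+\gamma_n\|x_{n+1}-z_n\|^2+\gamma_n(1-t_n)E_n.$$

By (C2), $\gamma_n(1-t_n)$ is bounded away from zero. So the last three terms of $d_n^2$ are at most a constant times $D_n$. The triangle inequality through $u_n$ and $W_nu_n$ gives the same bound for $(\beta_n+t_n)\|x_{n+1}-x_n\|^2$. Moreover, $\beta_n+t_n\ge\sigma_n-\alpha_n$ is bounded away from zero. Hence there is $c_1>0$ such that

$$s_{n+1}\le\big(1+\tilde\theta_n-(1-\delta)\tilde\alpha_n\big)s_n+\tilde\alpha_n\psi_n-c_1d_n^2,\tag{3.4}$$

where $\tilde\alpha_n=2\alpha_n/\tilde\sigma_n$ and $\tilde\theta_n=\gamma_n(k_n^2-1)/\tilde\sigma_n$. Note that $\tilde\alpha_n\to0$ and $\sum_n\tilde\alpha_n=\infty$.

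**Step 2. Rescaling and boundedness.** Choose $\kappa<\eta_0<\eta<1-\delta$, and then $\xi>0$ with $(1+\xi)\eta_0\le(1-\xi)\eta$. Eventually $\tilde\theta_n\le2(1+\xi)\gamma_n\theta_n/\sigma_n$ and $\tilde\alpha_n\ge2(1-\xi)\alpha_n/\sigma_n$. Thus

$$\tilde\theta_n-\eta\tilde\alpha_n\le2(1+\xi)\,\frac{\gamma_n\theta_n-\eta_0\alpha_n}{\sigma_n}.$$

Starting from $\omega_N=0$ at a large index $N$, define

$$\omega_{n+1}=\max\{0,\ \omega_n+\tilde\theta_n-\eta\tilde\alpha_n\}.$$

Each $\omega_n$ is zero or a sum of consecutive terms $\tilde\theta_j-\eta\tilde\alpha_j$. Since $\eta_0>\kappa$, there is $B<\infty$ with $0\le\omega_n\le B$.

Put $\nu=(1-\delta-\eta)/2$. Once $\nu\tilde\alpha_n\le\frac12$, we have

$$1+\tilde\theta_n-(1-\delta)\tilde\alpha_n\le e^{\tilde\theta_n-\eta\tilde\alpha_n}e^{-2\nu\tilde\alpha_n}\le e^{\omega_{n+1}-\omega_n}(1-\nu\tilde\alpha_n).$$

With $\hat s_n=e^{-\omega_n}s_n$ and $c_2=c_1e^{-B}$, inequality (3.4) therefore implies

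$$\hat s_{n+1}\le(1-\nu\tilde\alpha_n)\hat s_n+\tilde\alpha_n\psi_n-c_2d_n^2.\tag{3.5}$$

If $\hat s_{n+1}>\hat s_n$, then (3.5) forces $\tilde\alpha_n>0$ and

$$\nu\hat s_{n+1}\le\psi_n\le e^{B/2}\|f(p)-p\|\,\hat s_{n+1}^{1/2}.$$

So in every case $\hat s_{n+1}\le\max\{\hat s_n,\ e^B\|f(p)-p\|^2/\nu^2\}$. Thus $\{x_n\}$, $\{u_n\}$ and $\{\psi_n\}$ are bounded.

**Step 3. The viscosity term.** We show that, for each $\varepsilon>0$ and all large $n$,

$$\tilde\alpha_n\psi_n\le\varepsilon\tilde\alpha_n+\frac{c_2}4(d_{n-1}^2+d_n^2).\tag{3.6}$$

Suppose this fails on an infinite set of indices, and let $n\to\infty$ in that set. Then $\psi_n>\varepsilon$. Also $d_{n-1}\to0$ and $d_n\to0$, because $\tilde\alpha_n\psi_n\to0$. Passing to a subsequence, we may assume $x_n\rightharpoonup\hat x\in C$.

The definition of $y_j$ gives $\|y_j-x_{j+1}\|\le2d_j$ and $\|y_j-x_j\|\le3d_j$. Hence

$$\|T^{n-1}x_n-x_n\|\le(2k_{n-1}+1)d_{n-1},\qquad\|T^nx_n-x_n\|\le(3k_n+2)d_n,$$

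and consequently

$$\|Tx_n-x_n\|\le k_1\|x_n-T^{n-1}x_n\|+\|T^nx_n-x_n\|\to0.$$

Next, $\|x_n-Gx_n\|\le d_{n-1}\to0$. Finally, $\|u_n-x_n\|\le2d_n\to0$ and $\|u_n-W_nu_n\|\le d_n\to0$, so Lemma 2.4(ii) gives $u_n-S_ju_n\to0$ for every $j$.

Lemma 2.2, applied to $T$, $G$ and each $S_j$, shows that $\hat x\in\Omega$. Since also $x_{n+1}\rightharpoonup\hat x$, (3.1) gives $\psi_n\to0$. This contradicts $\psi_n>\varepsilon$.

**Step 4. Convergence.** Let $Q_n=\hat s_n+\frac{c_2}2d_{n-1}^2$. From (3.5), (3.6) and $\nu\tilde\alpha_n\le\frac12$ we get

$$Q_{n+1}\le(1-\nu\tilde\alpha_n)\hat s_n+\frac{c_2}4d_{n-1}^2+\varepsilon\tilde\alpha_n\le(1-\nu\tilde\alpha_n)Q_n+\varepsilon\tilde\alpha_n.$$

Since $\sum_n\tilde\alpha_n=\infty$, it follows that $\limsup_nQ_n\le\varepsilon/\nu$. As $\varepsilon$ is arbitrary and $s_n\le e^BQ_n$, we conclude that $x_n\to x^*$. □

With $A_1=A_2=0$, $S_j=I$ and $t_n=\frac12$, Theorem 3.2 also removes the two regularity assumptions from the convergence theorem of [15] for (1.2).

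We turn to the converse. In the construction below, $T^n$ can amplify functions supported near $s=\log n$, and $G$ carries the iterate along with this moving region.

**Theorem 3.3.** *Assume (C1) and (C2), let $\{\theta_n\}$ be doubling, and let $\varepsilon\in(0,1)$. There is an integer $J\ge1$ such that, for every $\delta\in[0,1)$ with*

$$1-\delta<(1-\varepsilon)^2\,\kappa[\gamma_n(1-t_n)\theta_{Jn}],\tag{3.7}$$

*there exist*

- (a) *a problem for which every orbit is unbounded;*
- (b) *a problem with bounded $C$ for which no orbit converges in norm.*

*In both problems, $H=L^2(\mathbf R)\times L^2(\mathbf R)$, $f$ is a $\delta$-contraction, $\Omega=\{0\}$, and $T$ is the restriction of a linear operator with $\|T^{n+1}-T^n\|\to0$. Moreover, (3.2) is uniquely solvable for every $n\ge0$.*

*Proof.* **Step 1. Constants.** Put $\tau_n=(1-\varepsilon)\gamma_n(1-t_n)$. Choose $c\in(0,1)$ and $n_0\ge2$ such that $\sigma_n\ge c$ for all $n$, while $\tau_n\ge c$ and $\alpha_n\le c/2$ for $n\ge n_0$.

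Let $\varepsilon'=\varepsilon c/2$ and fix an integer $L\ge14/c$. By the doubling property, $D:=\sup_n\theta_n/\theta_{L^2n}$ is finite. Choose an integer $K\ge D/\varepsilon'$ with $\theta_K\le c/2$, and set $J=KL^2$. None of these choices involves $\delta$.

**Step 2. The mappings $T$ and $G$.** Define functions of $s\in\mathbf R$ by

$$N(s)=\max\{K,\lceil KLe^s\rceil\},\qquad q=1+\theta_{N},\qquad\rho=q^{-1/N},\qquad\phi=\sqrt{q^2-1}.$$

Then $1<q\le1+c/2$ and $0<\rho<1$. On $H=X\times X$, let

$$T(a,b)=\big(\rho(a+\phi b),\,0\big),\qquad S(a,b)=\big(q^{-1}Ra,\ \phi q^{-1}Ra\big),$$

where $R$ comes from Lemma 2.5. Since $1+\phi^2=q^2$, the mapping $S$ is nonexpansive. Also $S0=0$.

For $n\ge1$ we have $T^n(a,b)=(\rho^n(a+\phi b),0)$. The pointwise Cauchy–Schwarz inequality gives $\|T^n\|\le\sup_sq^{1-n/N}$. Where $N\ge n$, we have $q^{1-n/N}\le1+\theta_N\le1+\theta_n$. Where $N<n$, we have $q^{1-n/N}\le1$. Thus

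$$\|T^n\|\le1+\min\{\theta_n,c/2\}.$$

As $(1-c)(1+c/2)<1$, every implicit step is uniquely solvable. Furthermore, $\|T^{n+1}-T^n\|\le2\sup_s\rho^n(1-\rho)\le2/n$. By dominated convergence, $T^nx\to0$ for every $x\in H$, so $\mathrm{Fix}(T)=\{0\}$.

For (a), take $C=X_+\times X_+$. For (b), take

$$C=\{(a,b)\in X_+\times X_+:\ \|a+\phi b\|\le1,\ \|b\|\le1\},$$

which is bounded because $0\le a\le a+\phi b$. Both sets are closed, convex and $T$-invariant. In both cases let

$$S_j=I,\qquad\mu_1=\mu_2=1,\qquad A_1=0,\qquad A_2=(1-\varepsilon)(I-P_CS).$$

Since $P_CS$ is nonexpansive, $A_2$ is $\zeta_2$-inverse-strongly monotone with $2\zeta_2=1/(1-\varepsilon)>\mu_2$. We obtain $W_n=I$, $G=\varepsilon I+(1-\varepsilon)P_CS$ and $\Omega=\{0\}$.

**Step 3. The contraction.** By (3.7), there are $\eta$ and $\xi\in(0,1)$ with

$$0<\eta<\kappa[\tau_n\theta_{Jn}],\qquad1-\delta\le\xi^2(1-\varepsilon)\eta.$$

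Put $\Gamma_n=\xi(1-\varepsilon)(\tau_n\theta_{Jn}-\eta\alpha_n)/\sigma_n$. The sums of $\Gamma_n$ over blocks of consecutive indices are unbounded above, and this remains true in every tail. Hence, for each $k\ge1$, there are integers $n_k>m_k\ge\max\{n_0,4^k\}$ with

$$\sum_{j=m_k}^{n_k-1}\Gamma_j\ge k\log4,\qquad\sum_{j=m_k}^{n-1}\Gamma_j\ge0\quad(m_k\le n\le n_k).\tag{3.8}$$

To get the second property, take a block with the first property and delete an initial segment, possibly empty, whose sum is minimal.

Let $I_k=[\log(m_k/L),\log(Lm_k)]$, and define

$$\bar a=\frac{1-\delta}{\sqrt{2\log L}}\sum_{k\ge1}2^{-k}\mathbf 1_{I_k},\qquad f(a,b)=(\delta a+\bar a,\,0).$$

Since $\bar a\in X_+$ and $\|\bar a\|\le1-\delta$, the mapping $f$ is a $\delta$-contraction of either set $C$ into itself.

**Step 4. A lower estimate along an orbit.** Let $x_n=(a_n,b_n)$ be an orbit. Suppose, for a contradiction, that $\|x_n\|\le M$ for all $n\ge n_*$, where $M<\infty$ in case (a) and $M=\frac12$ in case (b). Enlarge $n_*$ so that $n_*\ge n_0$ and (3.2) holds for $n\ge n_*$.

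For such $n$ we have $Sx_{n+1}\in C$. In case (b), this follows from $\|qRa_{n+1}\|\le2M=1$ and $\|\phi q^{-1}Ra_{n+1}\|\le M$. The map $(a,b)\mapsto a+\phi b$ sends $Sx_{n+1}$ to $qRa_{n+1}$, and $b_n,b_{n+1}\ge0$. So the first coordinate of (3.2) gives, almost everywhere,

$$a_{n+1}\ge\alpha_n\bar a+(\delta\alpha_n+\beta_n)a_n+\rho^n\big[\gamma_nt_na_n+\varepsilon\gamma_n(1-t_n)a_{n+1}+\tau_nqRa_{n+1}\big].\tag{3.9}$$

Fix $k$ with $m:=m_k>n_*$. For $n\ge n_0$, put

$$\ell_n=\max\{m,n\},\qquad\vartheta_n=\theta_{J\ell_n},\qquad\chi_n=1-\varepsilon'\vartheta_n,$$

$$\hat\sigma_n=1-\chi_n\gamma_n(1-t_n)-\chi_n\vartheta_n\tau_n,\qquad\hat\tau_n=\chi_n(1+\vartheta_n)\tau_n.$$

Here $\vartheta_n\le c/2$ and $\frac12\le\chi_n\le1$. It follows that

$$\sigma_n-\hat\sigma_n=\vartheta_n\big(\chi_n\tau_n-\varepsilon'\gamma_n(1-t_n)\big)\in[0,\vartheta_n].$$

Thus $c/2\le\hat\sigma_n\le1$ and $c/2\le\hat\tau_n/\hat\sigma_n\le4/c$.

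Define $r_{n_0}=m$ and $r_{n+1}=r_n+\hat\tau_n/\hat\sigma_n$. Then $r_n\ge2$ and

$$\frac c2\,\ell_n\le r_n\le\frac5c\,\ell_n,\qquad\sum_{n\ge n_0}r_n^{-2}\le\frac8{c^2m}.\tag{3.10}$$

On the support of $w_{r_n}$ we therefore have $\ell_n/L\le e^s\le L\ell_n$, and so $K\ell_n\le N(s)\le J\ell_n$. On that support,

$$q\ge1+\vartheta_n,\qquad\rho^n\ge1-\frac nN\theta_N\ge1-\frac{\theta_{K\ell_n}}K\ge1-\frac{D\vartheta_n}K\ge\chi_n.\tag{3.11}$$

Let $\pi_n=\langle a_n,w_{r_n}\rangle$, so that $0\le\pi_n\le M$ for $n\ge n_*$. Take the inner product of (3.9) with $w_{r_n}$. All the functions involved are nonnegative, so we may apply (3.11) and then Lemma 2.5(i). Since $1-\chi_n\varepsilon\gamma_n(1-t_n)=\hat\sigma_n+\hat\tau_n$, the result is

$$\big\langle a_{n+1},\ \hat\sigma_nw_{r_n}+\hat\tau_n(w_{r_n}-w_{r_n-1})\big\rangle\ge\alpha_n\langle\bar a,w_{r_n}\rangle+(\delta\alpha_n+\beta_n+\chi_n\gamma_nt_n)\pi_n.$$

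By Lemma 2.5(ii), the left side is at most $\hat\sigma_n(\pi_{n+1}+c_3Mr_n^{-2})$, where $c_3=16\|h'+h''\|/c^2$. The coefficient of $\pi_n$ satisfies

$$\begin{aligned}\delta\alpha_n+\beta_n+\chi_n\gamma_nt_n-\hat\sigma_n&=\vartheta_n(\chi_n\tau_n-\varepsilon'\gamma_n)-(1-\delta)\alpha_n\\&\ge(1-\varepsilon)\tau_n\vartheta_n-(1-\delta)\alpha_n,\end{aligned}$$

because $\chi_n\tau_n-\varepsilon'\gamma_n\ge\tau_n-2\varepsilon'$ and $2\varepsilon'\le\varepsilon\tau_n$. Hence, for $n\ge n_*$,

$$\pi_{n+1}\ge F_n\pi_n+\frac{\alpha_n}{\hat\sigma_n}\langle\bar a,w_{r_n}\rangle-\frac{c_3M}{r_n^2},\qquad F_n:=1+\frac{(1-\varepsilon)\tau_n\vartheta_n-(1-\delta)\alpha_n}{\hat\sigma_n}.\tag{3.12}$$

**Step 5. The contradiction.** First let $n_*\le n<m$. The support of $w_{r_n}$ then lies in $I_k$, so

$$\langle\bar a,w_{r_n}\rangle\ge2^{-k}c_4,\qquad c_4:=\frac{1-\delta}{\sqrt{2\log L}}\int h>0.$$

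Also $F_n\ge1-\alpha_n/\hat\sigma_n$ and $\alpha_n\le\alpha_n/\hat\sigma_n\le1$. Iterating (3.12) from $\pi_{n_*}\ge0$ gives

$$\pi_m\ge2^{-k}c_4\Big(1-\prod_{n=n_*}^{m-1}(1-\alpha_n)\Big)-c_3M\sum_{n=n_*}^{m-1}r_n^{-2}.\tag{3.13}$$

For large $k$ the product is at most $\frac12$.

Now let $n\ge m$. Then $\vartheta_n=\theta_{Jn}$, and $\hat\sigma_n$ and $F_n$ do not depend on $k$. The nonnegative numbers $Y_n=(1-\varepsilon)\tau_n\theta_{Jn}/\hat\sigma_n$ and $Z_n=(1-\delta)\alpha_n/\hat\sigma_n$ tend to zero, and $\hat\sigma_n/\sigma_n\to1$. Recall that $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. For large $k$ and all $n\ge m_k$, we obtain

$$\log F_n\ge Y_n(1-Y_n)-Z_n(1+Z_n)\ge\frac{\xi(1-\varepsilon)\tau_n\theta_{Jn}-\xi^{-1}(1-\delta)\alpha_n}{\sigma_n}\ge\Gamma_n.$$

Thus $\pi_{n+1}\ge e^{\Gamma_n}\pi_n-c_3Mr_n^{-2}$. For $m\le n<n_k$, divide this inequality by $\exp(\sum_{j=m}^n\Gamma_j)$, which is at least $1$ by (3.8), and sum over $n$. Together with (3.10), (3.13) and $m\ge4^k$, this yields

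$$\pi_{n_k}\exp\Big(-\sum_{j=m}^{n_k-1}\Gamma_j\Big)\ge2^{-k-1}c_4-\frac{8c_3M}{c^2\,4^k}\ge2^{-k-2}c_4$$

for large $k$. By (3.8), $M\ge\pi_{n_k}\ge2^{k-2}c_4$ for all large $k$, which is impossible.

This proves (a). In case (b), it shows that $\|x_n\|>\frac12$ infinitely often. If such an orbit converged in norm to some $\bar x$, then $\{y_n\}$ would be relatively compact. The operators $T^n$ are uniformly bounded and tend to zero pointwise, so $T^ny_n\to0$. Then (3.2) would give $(1-\beta_n)\bar x\to0$. Since $1-\beta_n\ge\gamma_n\ge c$ for $n\ge n_0$, this forces $\bar x=0$, a contradiction. □

**Theorem 3.4.** *Assume (C1) and (C2), and let $\{\theta_n\}$ be doubling. The following statements are equivalent:*

- (i) *for every problem, every orbit converges strongly to the solution of (3.1);*
- (ii) *for every problem, every orbit is bounded;*
- (iii) *for every problem with bounded $C$, every orbit converges in norm;*
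- (iv) *$\sup_{m\le n}\sum_{j=m}^n(\theta_j-\eta\alpha_j)<\infty$ for every $\eta>0$.*

*The implication* (iv)⇒(i) *holds for every nonnegative null sequence $\{\theta_n\}$.*

*Proof.* By (3.3) and Theorem 3.2, (iv) implies (i), with no use of the doubling property. Clearly (i) implies (ii) and (iii).

Suppose (iv) fails, so that $\kappa>0$. Take $J$ from Theorem 3.3 with $\varepsilon=\frac12$. By (C2) and the doubling property, there is $c'>0$ with $\gamma_n(1-t_n)\theta_{Jn}\ge c'\gamma_n\theta_n$ for large $n$. The right side of (3.7) is therefore positive, and (3.7) holds for $\delta$ close to $1$. Theorem 3.3 then shows that (ii) and (iii) both fail. □

**Theorem 3.5.** *Assume (C1) and (C2), and let $\{\theta_n\}$ be doubling with $\theta_{2n}/\theta_n\to1$. Fix $\delta\in[0,1)$ and put $\bar t=\limsup_nt_n$. If $(1-\bar t)\kappa>1-\delta$, then problems as in Theorem 3.3(a) and (b) exist for this $\delta$.*

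*In particular, if $t_n\to0$, then convergence for all problems with a $\delta$-contraction holds when $\kappa<1-\delta$ and fails when $\kappa>1-\delta$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2(1-\bar t)\kappa>1-\delta$, and let $J$ be given by Theorem 3.3. Monotonicity and $\theta_{2n}/\theta_n\to1$ imply $\theta_{Jn}/\theta_n\to1$. Hence $\kappa[\gamma_n(1-t_n)\theta_{Jn}]\ge(1-\bar t)\kappa$, and (3.7) holds. The convergence assertion is Theorem 3.2. □

**Remark 3.6.** (1) The bound $1-\delta$ in Theorem 3.2 cannot be replaced by a larger constant, even under conditions (a) and (b) of the Introduction. Given $\kappa_0>1-\delta$, take $\alpha_n=1/\log(n+9)$, $\gamma_n=\frac12$, $\theta_n=2\kappa_0\alpha_n$ and $t_n=t>0$. Then $\kappa=\kappa_0$, and Theorem 3.5 applies when $t$ is small.

(2) Condition (1.4) holds if $\theta_n=o(\alpha_n)$ or $\sum_n\theta_n<\infty$. It is strictly weaker than these conditions, even for doubling sequences and $\alpha_n=1/(n+2)$. To see this, let $N_k=2^{k^2}$ and

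$$\theta_n=\sum_{k\ge1}\frac{N_k}{(N_k+n)^2}.$$

This sequence decreases to zero and is not summable. It satisfies $\theta_{2n}\ge\theta_n/4$ and $\theta_{N_k}\ge\alpha_{N_k}/4$. For $1\le m\le n$,

$$\sum_{j=m}^n\theta_j\le\sum_k\min\Big\{1,\frac{N_k}m,\frac n{N_k}\Big\}\le5+\sqrt{\log_2(n/m)},\qquad\sum_{j=m}^n\alpha_j\ge\log(n/m)-2.$$

Hence (1.4) holds.

(3) We do not prove that (1.4) is necessary for sequences that are not doubling, or within finite-dimensional spaces. The case $\kappa=1-\delta$ is also left undecided.

## References

[1] G. Cai, Y. Shehu and O. S. Iyiola, *Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules*, Numer. Algorithms **77** (2018), 535–558.

[2] L. C. Ceng, *Composite implicit viscosity extragradient algorithms for systems of variational inequalities with fixed point constraints of asymptotically nonexpansive mappings*, Appl. Anal. Optim. **3** (2019), 423–437.

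[3] L. C. Ceng, C. Y. Wang and J. C. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res. **67** (2008), 375–390.

[4] L. C. Ceng and C. F. Wen, *Systems of variational inequalities with hierarchical variational inequality constraints for asymptotically nonexpansive and pseudocontractive mappings*, RACSAM **113** (2019), 2431–2447.

[5] L. C. Ceng, H. K. Xu and J. C. Yao, *The viscosity approximation method for asymptotically nonexpansive mappings in Banach spaces*, Nonlinear Anal. **69** (2008), 1402–1412.

[6] Ju. L. Daleckii and M. G. Krein, *Stability of Solutions of Differential Equations in Banach Space*, Amer. Math. Soc., Providence, 1974.

[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[8] K. Goebel and W. A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. **35** (1972), 171–174.

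[9] P. E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[10] J. Schu, *Iterative construction of fixed points of asymptotically nonexpansive mappings*, J. Math. Anal. Appl. **158** (1991), 407–413.

[11] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math. **5** (2001), 387–404.

[12] E. Sulaver, *Strong viscosity convergence and weight-dependent rates for countable W-mapping systems*, preprint, arXiv:2612.42517.

[13] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. **67** (1945), 83–93.

[14] H. K. Xu, M. A. Alghamdi and N. Shahzad, *The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces*, Fixed Point Theory Appl. **2015** (2015), 41.

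[15] Q. Yan and G. Cai, *Convergence analysis of modified viscosity implicit rules of asymptotically nonexpansive mappings in Hilbert spaces*, RACSAM **112** (2018), 1125–1140.
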